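\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\HK}{\mathbb{H}_{\mathcal{K}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\fZ}{\vec f_{\mathcal{Z}}}
\newcommand{\hZ}{\vec h_{\mathcal{Z}}}

\title{A short proof of the convergence rate of sparse gradient learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse gradient learning, due to Ye and Xie, estimates the gradient of a
regression function by penalizing a local least squares loss with a sum of kernel
norms. We give a short, self-contained proof of the rate
$\log(4/\eta)\,n^{-\theta/(4(p+2+2\theta))}$ stated by these authors, for every
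sample size $n$ and every confidence level $1-\eta$, and of its analogue on
manifolds. The statement needs one correction. The printed regularization
parameter lacks a factor $s^{p+2}$, where $s$ is the bandwidth, and we show that
the theorem is false without it. The proof combines the concentration of a single
random operator with convexity along the segment from the true gradient to the
estimator.
\end{abstract}

\noindent\textbf{Keywords:} gradient learning, variable selection, learning rate,
convexity.

\section{Introduction}

When a response is measured together with many variables, one wants to know which
variables matter and in which combinations. The gradient of the regression
function answers both questions. Its vanishing components mark the irrelevant
variables, and its values span the relevant directions.

Several estimators of the gradient are available. Xia et al.\ \cite{XTLZ} fit a
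local linear model at each sample point, which requires more samples than
variables. Mukherjee and Zhou \cite{MZ} removed this requirement by working in a
reproducing kernel Hilbert space (RKHS) with a ridge penalty, and their method was
carried over to classification in \cite{MW} and to manifolds in \cite{MWZ}.
However, a ridge penalty does not set components to zero. For this reason Ye and
Xie \cite{YX} replaced it by the sum of the RKHS norms of the components, and
called the method sparse gradient learning (SGL). Other gradient-based selection
procedures were later studied in \cite{YLW,HWL}.

The main theorem of \cite{YX} is a convergence rate for SGL. The operator method
of \cite{MZ} relies on a closed formula for the estimator, which SGL does not
have. The analysis in \cite{YX} therefore uses empirical processes. It introduces
a regularized population minimizer, bounds the sample error on balls by
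McDiarmid's inequality and Rademacher averages, and makes a second pass through
these bounds to shrink the ball containing the estimator.

In this article we prove the rate without those steps. The loss is a quadratic
form, so the concentration of one operator controls it on the whole space. By
convexity, every point between the true gradient and the estimator has an
objective value no larger than that of the true gradient. These two facts give one
inequality, which bounds both the norm of the estimator and its excess error.

The theorem cannot be proved exactly as printed, because its regularization
parameter is too large for its weights (Proposition~\ref{prop:false}). We multiply
that parameter by $s^{p+2}$, which gives the relation between penalty and
bandwidth already used in \cite[Theorem 3.1]{MWZ}. The assumptions, the bandwidth,
the rate and the dependence on the confidence level are unchanged. Our comments
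concern the arXiv text of \cite{YX}; we have not compared it with the journal
version.

The ingredients have precedents. Concentration in Hilbert spaces was applied to
gradient learning in \cite{MZ}. Localization along a segment is a standard device
for convex $M$-estimators; see van de Geer \cite{vdG}. The comparison between
excess error and $L^2$ error follows the idea of \cite{MW,MWZ,YX}, and we prove it
again here. Our contribution is to combine them at a scale where the sample error
is smaller than the penalty by a factor of the bandwidth.

Section~\ref{sec:sgl} recalls the estimator, states the theorems and explains the
correction. Section~\ref{sec:conv} contains the proofs, first in the Euclidean
setting and then on manifolds. Section~\ref{sec:disc} notes a faster rate that the
same argument gives for a smaller bandwidth.

\section{Sparse gradient learning for regression}\label{sec:sgl}

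\subsection{Basic definitions}

Let $X\subset\R^p$ be compact, and let $\cZ=\{(\x_i,y_i)\}_{i=1}^n$ be an i.i.d.\
sample from a distribution $\rho$ on $X\times[-M,M]$. We write $\rho_X$ for the
marginal on $X$ and $f_\rho(\x)=\E(y\mid\x)$ for the regression function.

Let $\cK$ be a continuous positive semidefinite kernel with RKHS $\HK$, and put
$\cK_\x=\cK(\x,\cdot)$. For $\vec f=(f^1,\dots,f^p)\in\HK^p$ define
\[
\|\vec f\|=\sum_{j=1}^p\|f^j\|_\cK .
\]
This norm dominates the Hilbert norm of $\HK^p$. On $X$ we have
$|\vec f(\x)|\le\kappa\|\vec f\|$, where $\kappa^2=\sup_{\x\in X}\cK(\x,\x)$. In
the Euclidean setting, $\cK$ and $f_\rho$ are defined on an open set containing
$X$, and assumptions on their derivatives refer to that set.

These conventions make explicit what is used in \cite{YX}. There the kernel is
defined on all of $\R^p$, the constants involve the diameter of $X$, and the bound
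written $y_i\le M$ is applied as $|y_i|\le M$.

\subsection{Regularization framework}

For a bandwidth $s>0$ let $\omega^s(\x)=\exp(-|\x|^2/(2s^2))$ and
\[
\cE_\cZ(\vec f)=\frac1{n^2}\sum_{i,j=1}^n\omega^s(\x_j-\x_i)
\bigl(y_i-y_j+\vec f(\x_i)\cdot(\x_j-\x_i)\bigr)^2 .
\]
The SGL estimator with parameter $\lambda>0$ is
\begin{equation}\label{eq:sgl}
\fZ\in\arg\min_{\vec f\in\HK^p}\bigl\{\cE_\cZ(\vec f)+\lambda\|\vec f\|\bigr\}.
\end{equation}
The objective is convex, continuous and coercive, so a minimizer exists. Our
results hold for every minimizer.

\subsection{Error analysis}

The first result is Theorem 1 of \cite{YX}, with $\lambda$ corrected.

\begin{theorem}\label{thm:euclid}
Suppose that $\rho_X$ has a density $\nu$ and that, for some $c_\rho>0$ and
$0<\theta\le1$,
\begin{gather}
\rho_X\{\x\in X:\operatorname{dist}(\x,\partial X)<r\}\le c_\rho r
\qquad(r>0),\label{eq:boundary}\\
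\nu(\x)\le c_\rho,\qquad|\nu(\x)-\nu(\bu)|\le c_\rho|\x-\bu|^\theta
\qquad(\x,\bu\in X).\label{eq:holder}
\end{gather}
Let $\cK\in C^2$ and $\nabla f_\rho\in\HK^p$. Take
$s=n^{-\frac1{2(p+2+2\theta)}}$ and $\lambda=s^{p+2+2\theta}$. There is a constant
$C$ such that, for all $n\ge1$ and $0<\eta\le1$, with probability at least
$1-\eta$,
\[
\|\fZ-\nabla f_\rho\|_{L^2_{\rho_X}}
\le C\log\frac4\eta\;n^{-\frac{\theta}{4(p+2+2\theta)}}.
\]
\end{theorem}

Now let $X$ be a submanifold, with geodesic distance $d_X$, volume measure $V$ and
inclusion map $\Phi$. We regard tangent vectors as vectors in $\R^p$. The map
$(d\Phi)^*$ of \cite{YX} then becomes the map $P$ that projects $\vec f(\x)$
orthogonally onto the tangent space at $\x$.

\begin{theorem}\label{thm:manifold}
Let $X\subset\R^p$ be a connected compact $C^\infty$ submanifold of dimension
$d\ge1$, with or without boundary. Suppose that $\nu=d\rho_X/dV$ exists and
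satisfies \eqref{eq:holder} with $d_X(\x,\bu)$ in place of $|\x-\bu|$. Let
$f_\rho\in C^2(X)$ and $\nabla_Xf_\rho\in\HK^p$. Take
$s=n^{-\frac1{2(d+2+2\theta)}}$ and $\lambda=s^{d+2+2\theta}$. There is a constant
$C$ such that, for all $n\ge1$ and $0<\eta\le1$, with probability at least
$1-\eta$,
\[
\|P\fZ-\nabla_Xf_\rho\|_{L^2_{\rho_X}}
\le C\log\frac4\eta\;n^{-\frac{\theta}{4(d+2+2\theta)}}.
\]
\end{theorem}

This is the corrected Theorem 2 of \cite{YX}. Two assumptions made there, the
boundary condition and $\cK\in C^2$, are not needed.

Write $d=p$ in the Euclidean setting. In both theorems the parameter printed in
\cite{YX} is
\[
\lambda_0=n^{-\frac{\theta}{d+2+2\theta}}=s^{2\theta},
\]
whereas ours is $s^{d+2}\lambda_0$. Equivalently, the theorems hold with the
printed $\lambda_0$ if the weight is normalized to $s^{-(d+2)}\omega^s$, as in
\cite{MZ}. With neither change, they fail.

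\begin{proposition}\label{prop:false}
Let $\rho_X$ be uniform on the closed unit ball $X$ of
$\R^d\times\{0\}\subset\R^p$, let $y=x^1/2$, and let $\cK\equiv1$. If $0<s\le1$ and
$\lambda=s^{2\theta}$, then $\fZ=0$ for every sample.
\end{proposition}

\begin{proof}
Here $\HK^p$ consists of the constant vectors $\mathbf c$, and
$\|\mathbf c\|\ge|\mathbf c|$. Expand the square in $\cE_\cZ$, drop the term
quadratic in $\mathbf c$, and use $2|y_i-y_j|\le|\x_i-\x_j|$. This gives
\[
\cE_\cZ(\mathbf c)-\cE_\cZ(0)\ge-|\mathbf c|\sup_{r\ge0}r^2e^{-r^2/(2s^2)}
=-\frac2e\,s^2|\mathbf c| .
\]
Since $\lambda\ge s^2$, the only minimizer in \eqref{eq:sgl} is $0$.
\end{proof}

This example meets all the assumptions of Theorem 2 of \cite{YX}, and for $d=p$
those of Theorem 1, yet the error equals $1/2$ for every $n$.

Substituting the corrected parameter into the proof in \cite{YX} is not enough.
The final bound there contains a term $r^2s^\theta$, with a radius $r$ of order at
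least $\lambda^{-3}n^{-1/2}$. For $\lambda=s^{p+2+2\theta}=n^{-1/2}$ this term
diverges.

\section{Convergence Analysis}\label{sec:conv}

Throughout this section $0<s\le1$ and $\lambda=s^{d+2+2\theta}$, so that
\begin{equation}\label{eq:lambda}
s^{d+4}\le\lambda\le s^3 .
\end{equation}
The relation between $s$ and $n$ is not used until Section~\ref{sec:rate}. We write
$\vec g$ for the true gradient. The notation $A\lesssim B$ means $A\le CB$, where
$C$ depends only on $X$, $\rho$, $\cK$ and the constants in the assumptions.

\subsection{Convergence Analysis in the Euclidean Setting}\label{sec:euclid}

Here $d=p$ and $P$ is the identity. We use two elementary estimates, valid for
$\x,\bu\in X$:
\begin{gather}
\int_Xe^{-|\bu-\x|^2/(4s^2)}\,d\rho_X(\bu)\lesssim s^d,\label{eq:gauss}\\
|f_\rho(\x)-f_\rho(\bu)+\vec g(\x)\cdot(\bu-\x)|\lesssim|\bu-\x|^2.
\label{eq:taylor}
\end{gather}
The first holds because $\nu$ is bounded. For the second, if $\bu\in\R^p$ is within
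a small fixed distance of $\x\in X$, then $\cK\in C^2$ gives
\[
\|\cK_\bu-\cK_\x\|_\cK^2=\cK(\bu,\bu)-2\cK(\bu,\x)+\cK(\x,\x)\lesssim|\bu-\x|^2 .
\]
Hence $|\vec g(\bu)-\vec g(\x)|\lesssim|\bu-\x|$, and \eqref{eq:taylor} follows by
integrating along the segment from $\x$ to $\bu$. For more distant pairs it follows
from the boundedness of its left side. We will combine \eqref{eq:gauss} with the
inequality
\[
\omega^s(\x)|\x|^k\lesssim s^ke^{-|\x|^2/(4s^2)}\qquad(0\le k\le4).
\]

\subsubsection{Comparative Analysis}

Let $z=(\x,y)$ and $z'=(\bu,v)$ be independent with law $\rho$, and abbreviate
$\omega=\omega^s(\bu-\x)$. The expected error and its quadratic part are
\[
\cE(\vec f)=\E\Bigl[\omega\,\bigl(y-v+\vec f(\x)\cdot(\bu-\x)\bigr)^2\Bigr],
\qquad
Q(\vec h)=\E\Bigl[\omega\,\bigl(\vec h(\x)\cdot(\bu-\x)\bigr)^2\Bigr].
\]

\begin{lemma}\label{lem:compare}
For every $\vec h\in\HK^p$,
\begin{align}
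\tfrac12Q(\vec h)&\le\cE(\vec g+\vec h)-\cE(\vec g)+C\lambda,\label{eq:excess}\\
\|P\vec h\|_{L^2_{\rho_X}}^2&\lesssim
s^\theta\bigl(\|\vec h\|^2+Q(\vec h)/\lambda\bigr).\label{eq:coercive}
\end{align}
\end{lemma}

\begin{proof}
Let $a$ be the remainder in \eqref{eq:taylor} and let
$\ell=\vec h(\x)\cdot(\bu-\x)$. Since
$\E(y-v\mid\x,\bu)=f_\rho(\x)-f_\rho(\bu)$,
\[
\cE(\vec g+\vec h)-\cE(\vec g)=\E[\omega(\ell^2+2a\ell)]
\ge\tfrac12Q(\vec h)-2\,\E[\omega a^2].
\]
By \eqref{eq:lambda}--\eqref{eq:taylor}, $\E[\omega a^2]\lesssim s^{d+4}\le\lambda$.
This proves \eqref{eq:excess}.

Let $G$ be the set of $\x\in X$ with $\operatorname{dist}(\x,\partial X)\ge s$ and
$\nu(\x)\ge2c_\rho s^\theta$. By \eqref{eq:boundary} and the finite volume of $X$,
we have $\rho_X(X\setminus G)\lesssim s^\theta$. So $X\setminus G$ contributes
$\lesssim s^\theta\|\vec h\|^2$ to the left side of \eqref{eq:coercive}. If
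$\x\in G$, the ball $|\bu-\x|<s$ lies in $X$, and on it
$\nu(\bu)\ge c_\rho s^\theta$ and $\omega\ge e^{-1/2}$. By rotation invariance, the
Lebesgue integral of $\ell^2$ over this ball is a positive constant times
$s^{d+2}|\vec h(\x)|^2$. Therefore
\[
\int_G|\vec h|^2\,d\rho_X\lesssim s^{-(d+2+\theta)}Q(\vec h)
=s^\theta Q(\vec h)/\lambda .\qedhere
\]
\end{proof}

\subsubsection{Sample Error Estimation}

For a random element $W$ of a separable Hilbert space with norm $|\cdot|$, put
$\|W\|_q=(\E|W|^q)^{1/q}$. Bounded martingale differences $D_j$ in such a space
satisfy
\begin{equation}\label{eq:mart}
\Bigl\|\sum_jD_j\Bigr\|_q^2\le(q-1)\sum_j\|D_j\|_q^2\qquad(q\ge2).
\end{equation}
This inequality is known; see \cite{Rio} and \cite[Lemma 1.1 and Theorem 2.2]{DM}.
For completeness we recall why it holds. Let $S,D$ be bounded with
$\E(D\mid S)=0$, and let $F(\tau)=\varepsilon+\E|S+\tau D|^q$ with $\varepsilon>0$.
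Then $F'(0)=0$, and $F''\le q(q-1)F^{1-2/q}\|D\|_q^2$ by H\"older's inequality.
Thus $(F^{2/q})''\le\frac2qF^{2/q-1}F''\le2(q-1)\|D\|_q^2$. Integrating twice and
letting $\varepsilon\to0$ gives $\|S+D\|_q^2\le\|S\|_q^2+(q-1)\|D\|_q^2$, and
induction gives \eqref{eq:mart}.

\begin{lemma}\label{lem:sample}
Let $t\ge1$. With probability at least $1-e^{-t}$, for all $\vec h\in\HK^p$,
\[
|\cE_\cZ(\vec g+\vec h)-\cE(\vec g+\vec h)|
\lesssim\bigl(s^d\sqrt{t/n}+t/n\bigr)\bigl(1+s^2\|\vec h\|^2\bigr).
\]
\end{lemma}

\begin{proof}
In the Hilbert space $\R\oplus\HK^p$ consider the vectors
\[
\phi(z,z')=\sqrt\omega\,
\Bigl(y-v+\vec g(\x)\cdot(\bu-\x),\ \frac{\bu-\x}{s}\,\cK_\x\Bigr),
\qquad w=(1,s\vec h).
\]
Let $A(z,z')=\phi\otimes\phi$, a rank one operator, viewed as an element of the
Hilbert space of Hilbert--Schmidt operators. By the reproducing property, the loss
of $\vec g+\vec h$ at the pair $(z,z')$ is
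$\langle\phi,w\rangle^2=\langle Aw,w\rangle$. Put $z_i=(\x_i,y_i)$ and
$U=\sum_{i\ne j}A(z_i,z_j)$. As $A(z,z)=0$,
\begin{equation}\label{eq:operator}
|\cE_\cZ(\vec g+\vec h)-\cE(\vec g+\vec h)|
\le|n^{-2}U-\E A|\,\bigl(1+s^2\|\vec h\|^2\bigr).
\end{equation}

We have $|A|=|\phi|^2\lesssim e^{-|\bu-\x|^2/(4s^2)}$. So $|A|\lesssim1$, and by
\eqref{eq:gauss} the average of $|A|$ over either argument is $\lesssim s^d$. Let
\[
U_j=\sum_{i:\,i\ne j}\bigl(A(z_i,z_j)+A(z_j,z_i)\bigr)
\]
be the part of $U$ that involves $z_j$. Given $z_j$, its terms are independent.
Centering them and applying \eqref{eq:mart} conditionally gives
$\|U_j\|_q\lesssim ns^d+\sqrt{qn}$.

Write $\E_j$ for expectation given $z_1,\dots,z_j$. Then $U-\E U$ is the sum of the
martingale differences $(\E_j-\E_{j-1})U=(\E_j-\E_{j-1})U_j$, whose $q$-norms are at
most $2\|U_j\|_q$. Apply \eqref{eq:mart} again, and note that
$n^{-2}\E U=(1-1/n)\E A$. We obtain
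\[
\|n^{-2}U-\E A\|_q\lesssim s^d\sqrt{q/n}+q/n .
\]
By Markov's inequality, $|W|>e\|W\|_q$ has probability at most $e^{-q}$. Take $q=2t$
and use \eqref{eq:operator}.
\end{proof}

\subsubsection{Localization by Convexity}

Put
\[
\hZ=\fZ-\vec g,\qquad R=\|\hZ\|,\qquad
b=1+\frac{s^d\sqrt{t/n}+t/n}{\lambda}.
\]

\begin{proposition}\label{prop:local}
On the event of Lemma~\ref{lem:sample}:
\begin{enumerate}
\item[\rm(i)] $R+Q(\hZ)/\lambda\lesssim b\,(1+s^2R^2)$;
\item[\rm(ii)] if $sR>1$, then $s^{-1}\lesssim b$;
\item[\rm(iii)] $R\lesssim s^{-4}+b$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\vec h=\tau\hZ$ with $0\le\tau\le1$. By convexity, the objective in
\eqref{eq:sgl} is no larger at $\vec g+\vec h$ than at $\vec g$. Since
$\|\vec g+\vec h\|\ge\|\vec h\|-\|\vec g\|$, it follows that
\begin{equation}\label{eq:basic}
\cE_\cZ(\vec g+\vec h)+\lambda\|\vec h\|\le\cE_\cZ(\vec g)+2\lambda\|\vec g\| .
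\end{equation}
Replace $\cE_\cZ$ by $\cE$ on both sides using Lemma~\ref{lem:sample}, and apply
\eqref{eq:excess}. The result is
\[
\|\vec h\|+Q(\vec h)/\lambda\lesssim b\,\bigl(1+s^2\|\vec h\|^2\bigr).
\]
The choice $\tau=1$ gives (i), and $\tau=1/(sR)$ gives (ii). For (iii), take
$\tau=1$ in \eqref{eq:basic} and drop the first term. By \eqref{eq:gauss} and
Lemma~\ref{lem:sample} we have $\cE_\cZ(\vec g)\lesssim s^d+\lambda b$, and
$s^d/\lambda\le s^{-4}$ by \eqref{eq:lambda}.
\end{proof}

\subsubsection{Convergence Rate}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Now $\lambda=n^{-1/2}$. Let $t=\log(4/\eta)>1$, and work on the event of
Lemma~\ref{lem:sample}, which has probability at least $1-\eta$. The claim is that
$\|P\hZ\|_{L^2_{\rho_X}}\lesssim t\,s^{\theta/2}$.

If $t>ns^2$, compare $\fZ$ with $0$ in \eqref{eq:sgl} to get
$\lambda\|\fZ\|\le4M^2$. Then $R\lesssim1/\lambda=n\lambda\le ns^3\le ts$, and the
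claim follows from $|\hZ(\x)|\le\kappa R$.

So let $t\le ns^2$. Then $b\le1+2s\sqrt t\le3\sqrt t$. By \eqref{eq:coercive}, it
suffices to show that
\begin{equation}\label{eq:goal}
R\lesssim t\qquad\text{and}\qquad Q(\hZ)/\lambda\lesssim t^2 .
\end{equation}
If $sR\le1$, this is immediate from Proposition~\ref{prop:local}(i). If $sR>1$,
then (ii) gives $s^{-1}\lesssim1+s\sqrt t$, and hence $s^{-1}\lesssim t^{1/4}$. Now
(iii) gives $R\lesssim t$ and $sR\lesssim t^{3/4}$, and (i) gives
$Q(\hZ)/\lambda\lesssim t^{1/2}\,t^{3/2}$. Thus \eqref{eq:goal} holds in both
cases.
\end{proof}

For fixed $\eta$ and large $n$, only the case $t\le ns^2$, $sR\le1$ occurs. The
other two cases make the constant uniform in $n$ and $\eta$.

\subsection{Convergence Analysis in the Manifold Setting}

In Section~\ref{sec:euclid}, the geometry of $X$ and the smoothness assumptions
entered only through \eqref{eq:gauss}, \eqref{eq:taylor} and \eqref{eq:coercive}.
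Moreover, $\vec g=\nabla_Xf_\rho$ is tangent, so $P\hZ=P\fZ-\nabla_Xf_\rho$. It
remains to check those three estimates on a manifold.

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Every point of $X$, on the boundary or not, has a neighborhood in $X$ that is the
image of a smooth embedding $\psi:[0,1]^d\to X$. By compactness, we can fix
finitely many such maps so that any two sufficiently close points lie in a common
image. Each $\psi$ is bi-Lipschitz as a map into $\R^p$, and the singular values of
$D\psi$ are bounded above and away from zero. For $\x=\psi(\alpha)$ and
$\bu=\psi(\beta)$, Taylor's formula gives
\begin{align}
\bu-\x&=D\psi(\alpha)(\beta-\alpha)+O(|\beta-\alpha|^2),\label{eq:chart}\\
f_\rho(\bu)-f_\rho(\x)&=\vec g(\x)\cdot D\psi(\alpha)(\beta-\alpha)
+O(|\beta-\alpha|^2).\notag
\end{align}
These expansions prove \eqref{eq:taylor} for close pairs, and boundedness proves it
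for the others. The bi-Lipschitz bounds also give
$V\{\bu\in X:|\bu-\x|\le r\}\lesssim r^d$ for all $r>0$. Summing over the shells
$ks\le|\bu-\x|<(k+1)s$, $k\ge0$, proves \eqref{eq:gauss}.

For \eqref{eq:coercive}, let $G=\{\nu\ge2c_\rho s^\theta\}$. As before,
$X\setminus G$ contributes $\lesssim s^\theta\|\vec h\|^2$. Let
$\x=\psi(\alpha)\in G$, and choose a cube $I\subset[0,1]^d$ of side $cs$ containing
$\alpha$. The constant $0<c\le1$ is fixed so that $d_X(\x,\bu)\le s$ for
$\bu\in\psi(I)$. On $\psi(I)$ we then have $\nu\ge c_\rho s^\theta$ and
$\omega\ge e^{-1/2}$.

Put $\xi=D\psi(\alpha)^T\vec h(\x)$, so that $|P\vec h(\x)|\lesssim|\xi|$. For
$\beta$ uniform on $I$, the second moment of $\xi\cdot(\beta-\alpha)$ is at least
its variance, which is $(cs)^2|\xi|^2/12$. Together with \eqref{eq:chart}, this
yields
\begin{align*}
s^{d+2}|P\vec h(\x)|^2
&\lesssim\int_I\bigl(\xi\cdot(\beta-\alpha)\bigr)^2d\beta\\
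&\lesssim s^{-\theta}\int_X\omega\,\bigl(\vec h(\x)\cdot(\bu-\x)\bigr)^2
d\rho_X(\bu)+s^{d+4}\|\vec h\|^2 .
\end{align*}
Dividing by $s^{d+2}$ and integrating over $G$ gives
$\int_G|P\vec h|^2d\rho_X\lesssim s^\theta Q(\vec h)/\lambda+s^2\|\vec h\|^2$. This
proves \eqref{eq:coercive}, and the rest of Section~\ref{sec:euclid} applies
unchanged.
\end{proof}

\section{Discussion}\label{sec:disc}

The argument works because the loss involves the gradient only through increments
of length about $s$. The natural variable is therefore $s\vec h$, and at a fixed
confidence level the sample error stays of order $s\lambda$ or less on the whole
ball $\|\vec h\|\le1/s$. On the boundary of that ball the penalty is of order
$\lambda/s$, so for small $s$ convexity keeps the estimator inside.

We kept the bandwidth of \cite{YX} in order to obtain the rate stated there, but
the estimates allow a smaller one. Take $s=n^{-1/m}$ with
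$m=\max\{4+4\theta,\,d+2+2\theta\}$, and again $\lambda=s^{d+2+2\theta}$. Then
$b\le3t$, so Proposition~\ref{prop:local}(ii) forces $sR\le1$ whenever
$t=\log(4/\eta)\le c\,n^{1/m}$, for a small constant $c>0$. In that range, (i) and
\eqref{eq:coercive} bound the error by $C\log(4/\eta)\,n^{-\theta/(2m)}$ with
probability at least $1-\eta$. For $d\ge2+2\theta$, this exponent is twice the one
in Theorems~\ref{thm:euclid} and~\ref{thm:manifold}. We do not claim that it is
optimal.

\end{document}
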